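# Likelihood Ratios for Correctly Specified Singular Missing-Data Models From a Bounded Number of Imputations per Subject

Claude

*Autonomous unpublished manuscript*

## Abstract

In missing-data problems the observed-data likelihood is a product of $n$ intractable integrals. Estimating each from $S$ imputations generally leaves an error of order at least $(n/S)^{1/2}$ in the log-likelihood. We show that a ridge regression across subjects removes the dependence on $n$ from likelihood comparisons. We assume that there are finitely many candidate models with compact parameter boxes, that at least one is correct, that the complete-data likelihood ratios have enough derivatives and moments, and that the Kullback–Leibler divergence is comparable to an analytic function. The models may be nonnested and nonidentifiable, and their information matrices may be singular. For $4\le S\le n$, a total of $(2S+7)n$ imputations then determines the entire log-likelihood function, over all candidates, up to one additive constant. The error is uniformly at most $O_p(S^{-1/2+\eta})$ times one plus the deviance, where $\eta>0$ is arbitrarily small given enough derivatives and moments. If $S\to\infty$ at any rate, this recovers posterior distributions, together with AIC differences, BIC differences, and Bayes factors between correct candidates. Among procedures that learn the distribution of the missing data only by sampling, the exponent $1/2$ is minimax optimal, whereas finding the additive constant can require order $n^2$ imputations.

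**Keywords:** EM algorithm; Information criterion; Missing data; Monte Carlo likelihood; Resolution of singularities; Singular model

## 1. INTRODUCTION

Models with missing covariates, random effects, or latent factors are often easier to fit than to compare. The EM algorithm (Dempster, Laird, and Rubin 1977) and its Monte Carlo version (Wei and Tanner 1990) maximize the observed-data likelihood without evaluating it. Information criteria, likelihood ratio tests, and Bayes factors all depend on its values. Moreover, many comparisons of interest, such as choosing the number of factors, random effects, or mixture components, are *singular*: the true parameter is not unique, or the information matrix is degenerate (Watanabe 2009; Drton and Plummer 2017; Chen, Moustaki, and Zhang 2020).

Ibrahim, Zhu, and Tang (2008) asked whether a model selection criterion can be built from the EM output alone. They wrote the log-likelihood as the $Q$-function minus the $H$-function, and either dropped $H$ or approximated it by a truncated Hermite expansion for each subject. Their theory allows misspecification but requires a unique interior parameter value and nonsingular information. The error of their approximation is a sum of $n$ Kullback–Leibler divergences, so at a fixed truncation order it generally grows like $n$.

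Other methods also accumulate error over subjects. Bridge sampling is minimax for a single ratio of normalizing constants (Micaletto 2026), but $n$ such estimates, each based on $S$ draws, have a total variance of order $n/S$. Sharing one simulated sample among all subjects needs only order $n$ simulated values, but still order $n^2$ density evaluations (Sung and Geyer 2007; Lee, Tiberi, and Zanella 2019).

In regular models much of this error cancels, because all plausible parameter values lie within $O(n^{-1/2})$ of one point. Simulated maximum likelihood then works with $S\gg n^{1/2}$ (Lee 1995), and the correlated pseudo-marginal method allows $S$ to be sublinear in $n$ (Deligiannidis, Doucet, and Pitt 2018). Simulated moments and scores give point estimates at linear cost (McFadden 1989; Hajivassiliou and McFadden 1998; Mendes 2026), and multiple imputation gives approximate tests of regular nested hypotheses (Meng and Rubin 1992; Chan and Meng 2022). In singular models this cancellation fails. Distant parameter values can fit the observed data equally well while imputing the missing data quite differently.

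We show that linear cost is nevertheless attainable, and for the whole likelihood function. Our assumptions are that some candidate is correct, that a smoothness and moment condition holds, and that the Kullback–Leibler divergence is comparable to an analytic function. Under these assumptions, a number of imputations per subject that does not depend on $n$ reproduces one plus the deviance, uniformly over all candidates, to any prescribed relative accuracy and with any prescribed probability below one. The method uses no approximation of the $H$-function and no knowledge of the singularities. We know of no earlier guarantee of this kind.

Several ingredients have precedents. Independent simulations for instruments and residuals go back to McFadden (1989). Brehmer, Louppe, Pavez, and Cranmer (2020) regress complete-data likelihood ratios on simulated observations. Resolution of singularities was brought into statistics by Watanabe (2009), and our Lemma 1 is an inequality of the type found in the division theory of smooth functions (Malgrange 1966; Atiyah 1970). We analyze the ridge regression through its effective dimension, as did Caponnetto and De Vito (2007).

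Section 2 describes the method and states the upper and lower bounds. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendixes.

## 2. EM-BASED RECONSTRUCTION OF THE LIKELIHOOD

### 2.1 EM Output

Let the observed data $x_1,\dots,x_n$ be independent with common density $f$, and write $P$ for expectation under $f$. Candidate model $m=1,\dots,M$ has its parameter in a compact box $\Theta_m\subset\mathbb R^{d_m}$. Let $\Theta$ be the disjoint union of the boxes, let $d=\max_m d_m$, and let $g(x;\theta)$ be the observed-data density. Factors common to all $\theta$, such as an ignorable missing-data mechanism or the distribution of fully observed covariates, may be unknown. Define

$$
\ell(\theta)=\sum_{i=1}^n\log g(x_i;\theta),\qquad D(\theta)=\max_\Theta\ell-\ell(\theta),\qquad K(\theta)=P\log\frac{f}{g(\cdot\,;\theta)}.
$$

Thus $2D$ is the deviance relative to the best fit among all candidates.

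Given a reference value $\theta_0$, a Monte Carlo E-step imputes $z\sim g(z\mid x;\theta_0)$. If the complete-data densities have a common support, the random function

$$
R(\theta)=\frac{g(x,z;\theta)}{g(x,z;\theta_0)} \tag{1}
$$

satisfies

$$
E\,R(\theta)=\frac{g(x;\theta)}{g(x;\theta_0)},\qquad\theta\in\Theta. \tag{2}
$$

Models with different latent variables can be put in this form by giving the unused variables fixed densities (Carlin and Chib 1995). We call any random function satisfying (2) a *draw* for $x$ at $\theta_0$. Draws are independent given the data and the reference value, and cost is measured by their total number.

The usual Monte Carlo log-likelihood ratio is $\sum_i\log\bar R_i(\theta)$, where $\bar R_i$ is an average of $S$ draws for $x_i$ (cf. Geyer 1994). Suppose that $\theta_0$ and $\theta_1$ both give the density $f$ but have different complete-data distributions, as two rotations of a loading matrix do. Then $\ell(\theta_1)-\ell(\theta_0)=0$. By Jensen's inequality, however, $\sum_i\log\bar R_i(\theta_1)$ tends to $-\infty$ at least linearly in $n$ for every fixed $S$. Even its unbiased linear part, $\sum_i\{\bar R_i(\theta_1)-1\}$, has variance proportional to $n/S$.

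### 2.2 Development of $\mathrm{IC}_R$

We smooth the simulated ratios across subjects before taking logarithms. Fix any $a>0$ and an integer $S\ge4$.

In step 1 we choose anchor points. Rescale each box to $[-1,1]^{d_m}$, put $N=2\lceil S^a\rceil+1$, and take the $N^{d_m}$ points, counted with repetition, whose coordinates are $\cos(2\pi j/N)$, $0\le j<N$. For a function $h$ on $\Theta$, let $Gh\in\mathbb R^J$ list the values $N^{-d_m/2}h(t)$ over all anchors $t$ of all models, where $J=\sum_mN^{d_m}$.

In step 2 we take two batches of $S$ draws at $\theta_0$ for each subject, with averages $\bar R_i$ and $\bar R_i'$. Let $W$ be the $n\times J$ matrix with rows $G(\bar R_i-1)$, and let $\tilde\rho(\theta)\in\mathbb R^n$ have entries $\bar R_i'(\theta)-1$.

In step 3 we fit a ridge regression of $\tilde\rho(\theta)$ on $W$, without an intercept:

$$
\hat\rho(\theta)=A\tilde\rho(\theta),\qquad A=W\{W^TW+(n/S)I\}^{-1}W^T. \tag{3}
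$$

The reconstructed log-likelihood and the resulting criterion are

$$
\hat\ell(\theta)=\sum_{i=1}^n\log\max\{1+\hat\rho_i(\theta),\,1/S\},\qquad
\mathrm{IC}_R(m)=-2\max_{\Theta_m}\hat\ell+c_{n,m}, \tag{4}
$$

where $c_{n,m}$ is a penalty chosen by the user. The exact counterpart is $\mathrm{IC}(m)=-2\max_{\Theta_m}\ell+c_{n,m}$. This is AIC when $c_{n,m}=2d_m$ and BIC when $c_{n,m}=d_m\log n$. The matrix $A$ does not depend on $\theta$ and can be stored in factored form, so for fixed $S$ each evaluation of $\hat\ell$ takes time linear in $n$.

Two facts explain the construction. First, every column of $W$ has mean zero under the reference model, so errors in the regression coefficients are multiplied by column sums of order $n^{1/2}$ rather than $n$. Second, the exact ratio (2), minus one, is well approximated by a combination of the ratios at the anchors with coefficients of order $K(\theta)^{1/2}+K(\theta_0)^{1/2}$. These coefficients are small whenever both values fit well, however far apart they are. The second fact is where resolution of singularities enters.

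### 2.3 Choice of the Reference Value

We need $K(\theta_0)=O_p(n^{-1})$. The maximum likelihood estimate in any correct candidate qualifies, by Lemma 3 in Appendix A. The following construction requires neither an exact fit nor knowledge of which candidates are correct.

Put $n_0=\lfloor n^{1/2}\rfloor$. At an arbitrary fixed reference value, take $n_0$ draws for each of the first $n_0$ subjects, and let $\theta^{(1)}$ maximize $\sum_{i\le n_0}\log\max\{\bar R_i(\theta),1/n_0\}$. For $j=1,2,3$, take two new draws $R_i,R_i'$ at $\theta^{(j)}$ for every subject, and set

$$
\theta^{(j+1)}\in\arg\min_{\theta\in\Theta}\ \max_{t\in\Theta}|\Gamma_n(t,\theta)|,\qquad
\Gamma_n(t,\theta)=\frac1n\sum_{i=1}^n\{R_i(t)-1\}\{2-R_i'(\theta)\}. \tag{5}
$$

We then use $\theta_0=\theta^{(4)}$. This takes at most $7n$ draws.

### 2.4 General Theory for $\mathrm{IC}_R$

Let $\|h\|_{C^s}$ be the largest absolute value on $\Theta$ of any derivative of $h$ of order at most $s$. We use three conditions.

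**(C1)** The densities $g(\cdot\,;\theta)$ have a common support, and $f=g(\cdot\,;\theta_*)$ for some $\theta_*\in\Theta$.

**(C2)** Draws are $s$ times continuously differentiable in $\theta$. For every $\theta_0$, a draw for $x$ satisfies $E\|R\|_{C^s}^2\le B(x)^2$, where $PB^p<\infty$.

**(C3)** On each box, $K$ lies between two positive constant multiples of a function that is real analytic on a neighborhood of the box.

In (C1), $\theta_*$ need not be unique or interior, and other candidates may be wrong. Condition (C2) asks for finite Monte Carlo variance. It involves no smoothness in $x$ or $z$ and no bound on their dimensions. Condition (C3) is a weak form of the analyticity assumed in singular learning theory. It also holds in identifiable regular models, where $K\asymp|\theta-\theta_*|^2$.

**Theorem 1.** *Assume (C1) and (C3), and let $a>0$ and $0<\eta<1/2$. There exist $p$, depending only on $\eta$ and $d$, and $s$, depending only on $a$, $\eta$, and $K$, for which the following holds under (C2). Let $\theta_0$ be chosen before the draws in step 2, possibly from the data, with $K(\theta_0)=O_p(n^{-1})$. Then, for every sequence $S=S_n$ with $4\le S\le n$,*

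$$
\varepsilon_n:=\sup_{\theta\in\Theta}\frac{\big|\hat\ell(\theta)-\{\ell(\theta)-\ell(\theta_0)\}\big|}{1+D(\theta)}=O_p(S^{-1/2+\eta}). \tag{6}
$$

**Theorem 2.** *Under (C1)–(C3), with the same $s$ and $p$, the construction in Section 2.3 gives $K(\theta^{(4)})=O_p(n^{-1})$. Hence (6) is attained with at most $(2S+7)n$ draws in total.*

Because (6) holds along every sequence $S_n$, it is uniform in $S$. For every $\epsilon>0$ there is therefore a *fixed* $S$ such that $\Pr(\varepsilon_n>\epsilon)<\epsilon$ for all large $n$. The unknown constant $\ell(\theta_0)$ is the same for all candidates and cancels from every comparison.

Both theorems hold uniformly over problems that share the boxes, the bound on $PB^p$, and the function and constants in (C3). They are also uniform in $\theta_*$ if $PB^p$ is bounded in $\theta_*$ and the divergence is comparable to an analytic function of the pair $(\theta_*,\theta)$. Like all $O_p$ statements, they persist under contiguous distributions of the data, including ones outside every candidate.

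**Corollary 1.** *Assume the conditions of Theorem 1, and let $S\to\infty$ at any rate, with $S\le n$.*

**a.** *For any two correct candidates,*

$$
\mathrm{IC}_R(m)-\mathrm{IC}_R(m')=\mathrm{IC}(m)-\mathrm{IC}(m')+O_p(S^{-1/2+\eta}).
$$

*If all penalties are $o_p(n)$, the minimizer $\hat m$ of $\mathrm{IC}_R$ over all candidates is correct with probability tending to one, and $\mathrm{IC}(\hat m)-\min_m\mathrm{IC}(m)=O_p(S^{-1/2+\eta})$.*

**b.** *Let the prior have a density bounded away from zero and infinity on each box. The posteriors on $\Theta$ computed from $\hat\ell$ and from $\ell$ differ by $O_p(S^{-1/2+\eta})$ in total variation. The log Bayes factor between any two correct candidates has an error of the same order.*

With zero penalties, part a shows that likelihood ratio statistics computed from $\hat\ell$ keep their null limiting distributions, whatever those may be. With the BIC penalty, it gives consistent selection of a correct candidate of smallest dimension.

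### 2.5 Lower Bounds

A lower bound for Monte Carlo methods must exclude exact integration. Following Kong, McCullagh, Meng, Nicolae, and Tan (2003), we treat the baseline distribution of the missing data as accessible only by sampling.

Let $x=(u,y)$, where $u$ is uniform on $[0,1]$ and $y\in\{-1,1\}$. The missing variable $z\in\{-1,1\}$ has conditional mean $v(u)$, with $|v|\le1/2$, and

$$
\Pr(y\mid u,z;\theta)=\tfrac12\{1+y(\theta+z)/4\}. \tag{7}
$$

The candidates are $\Theta_1=\{0\}$ and $\Theta_2=[-1,1]$, and the data are generated with $\theta=0$. Conditions (C1)–(C3) hold for all $s$ and $p$, uniformly in $v$, with constant $B$ and $K\asymp\theta^2$.

A *sampling procedure* knows (7) and the data, but not $v$. It may request, adaptively, independent values of $z$ given any $u$, or given any $(u,y)$ under any $\theta$. Since $v$ cancels from (1), our method is such a procedure.

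**Theorem 3.** *There is $c>0$ such that the following holds in this family for all large $n$, all $1\le S\le n$, and every sampling procedure making at most $nS$ requests.*

**a.** *For some $v$, its estimate of $\max_{\Theta_2}\ell-\ell(0)$ has error at least $cS^{-1/2}$ with probability at least $1/3$.*

**b.** *For some $v$, its estimate of $\ell(0)$ has error at least $c(n/S)^{1/2}$ with probability at least $1/3$.*

Part a shows that the exponent $1/2$ in (6) cannot be increased. Part b shows that the additive constant cannot be removed. For sampling procedures, the value of an information criterion can cost order $n^2$ draws in problems where differences between criteria cost order $n$.

## 3. EXAMPLES

### 3.1 Probit Factor, Mixed, and Mixture Models

Suppose that each subject has a bounded number of binary responses, some of them ignorably missing. Given a standard normal vector $z$, the responses are independent probits whose indices are affine in $z$ and polynomial in $\theta$ and in bounded covariates. Finite mixtures of such models are allowed, with weights that are polynomial in $\theta$ and may vanish. The response probabilities are positive and analytic, so $K$ is analytic and (C3) holds with no identifiability assumption.

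Take $R(\theta)=T\Pr(x\mid z;\theta)$, where the probability is that of the observed responses and $z$ is standard normal. Here $T$ is the number of trials an independent rejection sampler, proposing from the standard normal, needs to produce one imputation at $\theta_0$. It is geometric with the reciprocal of the subject's likelihood as its mean, so (2) holds. All derivatives of $\Pr(x\mid z;\theta)$ are bounded by polynomials in $|z|$, so (C2) holds for all $s$ and $p$ with constant $B$.

Thus, if some candidate is correct, Theorems 1 and 2 apply for every $\eta$, with any numbers of redundant factors, random effects, and components.

### 3.2 Logistic Mixed Models

Consider a logistic model with bounded covariates and cluster sizes, fixed effects $\beta$, and random effects $\Lambda z$, where $z$ is standard normal. The ratio (1) and its derivatives are at most $Ce^{C|z|}$, and the conditional density of $z$ is at most a constant times the normal density. Ordinary E-step imputations therefore satisfy (C2) with constant $B$.

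Condition (C3) holds whenever $K\asymp|\beta-\beta_*|^2+|\Lambda\Lambda^T-\Sigma_*|^2$, which is the usual identification condition on $(\beta,\Lambda\Lambda^T)$. The true covariance $\Sigma_*$ may have any rank, and the likelihood need not be analytic.

## 4. DISCUSSION

Under (C1)–(C3), the question of Ibrahim, Zhu, and Tang (2008) has a positive answer that extends to singular models and to the full likelihood function. The key step is to estimate the $n$ integrals jointly.

The results have four main limitations.

1. They do not cover fixed misspecification of every candidate, because the mean-zero property of the regressors is then lost.
2. Condition (C2) concerns likelihood ratios across the whole of $\Theta$. An unknown normal variance, for example, must be confined to a range that depends on $p$.
3. The draws must be unbiased. The bias of a Markov chain that has not reached stationarity is not accounted for.
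4. We count draws, and not the work of global optimization in (4) and (5). The constants depend on the models, and the number of anchors grows exponentially with $d$.

The theorems thus settle the dependence of the sampling cost on $n$ and, up to $\eta$, on the accuracy. We have not studied finite-sample performance. Models with many parameters will need a more economical set of mean-zero regressors.

## APPENDIX A: PRELIMINARY LEMMAS

The substitution $\theta_j=\cos\omega_j$ turns each box into a torus and the anchors into an equally spaced grid. It preserves (C1)–(C3), up to a constant factor in $B$. We therefore take $\Theta$ to be a disjoint union of tori.

Let $\|\cdot\|_s$ be the norm of the $L^2$ Sobolev space $\mathcal H^s$ on $\Theta$. Then $\|h\|_s\le C\|h\|_{C^s}$, and $\|h\|_{C^j}\le C\|h\|_s$ when $s>j+d/2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c$ and $C$ may change from line to line. The notation $U\lesssim V$ means that, with probability tending to one, $U\le\zeta_nV$, where $\zeta_n=O_p(1)$ does not depend on $\theta$ or on any other free variable.

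We use resolution of singularities in the following form, which follows from the local statement by compactness (Hironaka 1964; Atiyah 1970). Let $K_0\ge0$ be analytic and not identically zero on a torus of dimension $d'$. Then the torus is covered by the images of finitely many analytic maps $\sigma$ on $[-1,1]^{d'}$, for each of which $K_0\{\sigma(u)\}$ is a positive analytic function times a monomial $u^{2\alpha}$. By (C3),

$$
K\{\sigma(u)\}^{1/2}\asymp|u^\alpha|
$$

on each such chart. Let $\kappa\ge1$ be an integer bounding all the degrees $|\alpha|$.

We now fix

$$
b=\min(\eta/7,\,1/13),\qquad a'=\min\{a,\,b/(\kappa+d)\},\qquad p=\max(8+2/b,\,4d+6),
$$

and an integer $s\ge2\kappa+2d+1/a'$. By Markov's inequality,

$$
P\big[B^7\,1\{B>S^b\}\big]\le CS^{-2}. \tag{A.1}
$$

By (2) and (C2), $\|g(x;\cdot)/g(x;\theta_0)\|_{C^s}\le B(x)$ for every $\theta_0$. In particular $B\ge1$, and every observed-data density ratio lies in $[1/B,B]$. Put

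$$
r(x;\theta)=g(x;\theta)/f(x)-1,\qquad r_i=r(x_i;\cdot).
$$

By (C1), $Pr(\theta)=0$, so $\|\sum_ir_i\|_s\lesssim n^{1/2}$.

Let $\mathcal E$ be the linear space of $h\in C^\kappa(\Theta)$ such that $|h|\le C_hK^{1/2}$ for some finite $C_h$.

**Lemma 1.** *Under (C1)–(C3):*

*(a) For all $h\in\mathcal E$ and all $\theta$, $|h(\theta)|\le CK(\theta)^{1/2}\|h\|_{C^\kappa}$, where $C$ does not depend on $h$.*

*(b) For almost every $x$, $r(x;\cdot)\in\mathcal E$. Consequently $|r(x;\theta)|\le CB(x)K(\theta)^{1/2}$.*

*(c) For all $\theta$, $P\{r(\theta)^2/B^2\}\ge cK(\theta)$.*

*Proof.* On a torus where $K\equiv0$, the functions concerned vanish, so we may ignore it. Call $h\in C^\kappa$ *flat* if, on every chart, $\partial_j^l(h\circ\sigma)=0$ on $\{u_j=0\}$ for all $j$ and all $l<\alpha_j$. Every member of $\mathcal E$ is flat.

The vanishing on $\{u_j=0\}$ is preserved by differentiation in the other variables. For flat $h$, Taylor's formula applied to each variable in turn therefore gives

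$$
|h\{\sigma(u)\}|\le|u^\alpha|\sup|\partial^\alpha(h\circ\sigma)|\le CK\{\sigma(u)\}^{1/2}\|h\|_{C^\kappa}.
$$

This proves (a) and shows that flat functions belong to $\mathcal E$.

For (b), let $h=(1+r)^{1/2}-1$. The squared Hellinger distance $Ph(\theta)^2$ is at most $K(\theta)$. Fix a chart, an index $j$ with $\alpha_j\ge1$, and a point $u$ with $u_j=0$. With $e_j$ the $j$th unit vector, Fatou's lemma gives

$$
P\liminf_{l\to\infty}\ l^{2(\alpha_j-1)}\,h\{\sigma(u+e_j/l)\}^2=0.
$$

Hence, for almost every $x$, the derivatives of $h\circ\sigma$ in $u_j$ of order less than $\alpha_j$ vanish at $u$. Taking a countable dense set of such $u$ and using continuity, we see that $h$ is flat for almost every $x$. Thus $r=h(h+2)\in\mathcal E$.

For (c), note that

$$
r^2/(2B^2)\le r-\log(1+r)\le Br^2\qquad\text{when }1+r\in[1/B,B]. \tag{A.2}
$$

Since $Pr=0$, the Cauchy–Schwarz inequality and (b) give

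$$
K\le P(Br^2)\le\{P(r^2/B^2)\}^{1/2}\{P(B^4r^2)\}^{1/2}\le C\{P(r^2/B^2)\}^{1/2}K^{1/2}.\qquad\square
$$

**Lemma 2.** *There is an orthogonal projection $\Pi$ on $\mathbb R^J$, of rank at most $CS^b$, such that for all $h\in\mathcal H^s$,*

$$
\|h\|_{C^\kappa}\le C\big(S^b|Gh|+S^{-1}\|h\|_s\big),\qquad|(I-\Pi)Gh|\le CS^{-1}\|h\|_s.
$$

*Proof.* Let $L=\lceil S^{a'}\rceil$, and let $h_L$ retain the Fourier frequencies of $h$ that are at most $L$ in absolute value in every coordinate. By the Cauchy–Schwarz inequality,

$$
\|h-h_L\|_{C^\kappa}\le CL^{\kappa+d/2-s}\|h\|_s,\qquad\|h_L\|_{C^\kappa}\le CL^{\kappa+d/2}\|h_L\|_{L^2}.
$$

Because $2L+1\le N$, the discrete Parseval identity gives $\|h_L\|_{L^2}=|Gh_L|$, each torus having unit mass. Also $|G(h-h_L)|\le C\|h-h_L\|_{C^0}$. Hence

$$
\|h\|_{C^\kappa}\le CL^{\kappa+d/2}|Gh|+CL^{2\kappa+d-s}\|h\|_s,
$$

which gives the first inequality. For the second, let $\Pi$ project onto the space of all vectors $Gh_L$, whose dimension is at most $M(2L+1)^d\le CS^b$. $\square$

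**Lemma 3.** *Under (C1)–(C3), there is $\zeta_n=O_p(1)$ such that, with probability tending to one,*

$$
cnK(\theta)-\zeta_n\le D(\theta)\le CnK(\theta)+\zeta_n\qquad\text{for all }\theta.
$$

*Proof.* By Lemma 1(a), evaluation at $\theta$ is a linear functional on $\mathcal E\cap\mathcal H^s$ of norm at most $CK(\theta)^{1/2}$. Thus there is $w_\theta\in\mathcal H^s$ with $\|w_\theta\|_s\le CK(\theta)^{1/2}$ and $r_i(\theta)=\langle w_\theta,r_i\rangle_s$. It follows that $|\sum_ir_i(\theta)|\lesssim\{nK(\theta)\}^{1/2}$.

The operators $B_i^{-2}r_i\otimes r_i$, where $B_i=B(x_i)$, are iid and bounded in Hilbert–Schmidt norm. Their average is therefore within $O_p(n^{-1/2})$ of its mean. Evaluating the quadratic form at $w_\theta$ and using Lemma 1(c), we get $\sum_ir_i(\theta)^2/B_i^2\ge cnK(\theta)$ for all $\theta$, with probability tending to one. By Lemma 1(b), we also have $\sum_iB_ir_i(\theta)^2\le CK(\theta)\sum_iB_i^3\le CnK(\theta)$ with probability tending to one.

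By (A.2), $\ell(\theta_*)-\ell(\theta)$ now lies between $cnK(\theta)-O_p(1)$ and $CnK(\theta)+O_p(1)$, uniformly in $\theta$. The lower bound implies $D(\theta_*)=O_p(1)$, and the lemma follows. $\square$

**Lemma 4.** *If $S\ge4$, $1+\rho\in[1/B,B]$, and $\Delta\in\mathbb R$, then*

$$
\big|\log\max(1+\rho+\Delta,\,1/S)-\log(1+\rho)-\Delta\big|\le CB^3(\log S)\big(|\rho\Delta|+\Delta^2+\rho^2/S\big).
$$

*Proof.* If $1+\rho\ge2/S$ and $|\Delta|\le(1+\rho)/2$, the floor $1/S$ is inactive, and the left side is at most $B|\rho\Delta|+B^2\Delta^2$.

In every case the left side is at most $2B|\Delta|+\log(SB)\le2B|\Delta|+2B\log S$. If $|\Delta|>(1+\rho)/2$, then $2B|\Delta|>1$, so this is at most $4B^2\Delta^2+8B^3\Delta^2\log S$. If $1+\rho<2/S$, then $2|\rho|>1$ and $2B/S>1$, so it is at most $4B|\rho\Delta|+16B^2\rho^2(\log S)/S$. $\square$

## APPENDIX B: PROOFS OF THE MAIN RESULTS

### Proof of Theorem 1

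Put $\mu=n/S\ge1$ and $\tau=\{1+nK(\theta)\}^{1/2}$, and let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Define $\rho_i=g(x_i;\cdot)/g(x_i;\theta_0)-1$ and $q_i=\rho_i(\theta_*)$. Then

$$
\rho_i=r_i+q_i(1+r_i)=(1+q_i)\{r_i-r_i(\theta_0)\}. \tag{B.1}
$$

For a positive semidefinite $J\times J$ matrix $V$ and $\lambda>0$, we will use

$$
\operatorname{tr}\{V(V+\lambda I)^{-1}\}\le\operatorname{rank}\Pi+\lambda^{-1}\operatorname{tr}\{(I-\Pi)V\}. \tag{B.2}
$$

This holds because $V(V+\lambda I)^{-1}$ is bounded by both $I$ and $V/\lambda$. The proof has five steps.

*Step 1: Basic bounds.* Since $q_i=-r_i(\theta_0)(1+q_i)$, Lemma 1(b) gives $|q_i|\le CB_i^2K(\theta_0)^{1/2}$. By Lemma 1(a), $|\sum_ir_i(\theta_0)|\lesssim\{nK(\theta_0)\}^{1/2}\lesssim1$. Also $\sum_i|r_i(\theta_0)q_i|\lesssim nK(\theta_0)\lesssim1$. Together with (B.1), these bounds yield

$$
\sum_iB_i^2q_i^2\lesssim1,\qquad\Big|\sum_iq_i\Big|\lesssim1,\qquad\Big\|\sum_i\rho_i\Big\|_s\lesssim n^{1/2},\qquad|\rho_i(\theta)|\lesssim\frac{B_i^2\tau}{n^{1/2}}. \tag{B.3}
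$$

Let $W_*$ and $W_0$ have rows $Gr_i$ and $G\rho_i$, and let $\Xi=W-W_0$. Given the data and $\theta_0$, the rows of $\Xi$ are independent and centered, with mean squared norms at most $CB_i^2/S$. By (B.1) and (B.3), $\|W_0-W_*\|_F\lesssim1$. Hence

$$
\|\Xi\|_F+|\Xi^T\mathbf 1|+\|W-W_*\|_F\lesssim\mu^{1/2}. \tag{B.4}
$$

*Step 2: Noise in the fitted values.* Lemma 2 and (B.4) give $\|W(I-\Pi)\|_F^2\lesssim\mu$. By (B.2), $\operatorname{tr}A\lesssim S^b$. The $i$th row $W_i$ of $W$ has conditional mean squared norm at most $CB_i^2$, and $A_{ii}\le|W_i|^2/\mu$. Thus (A.1) implies

$$
\sum_{i:\,B_i>S^b}B_i^3A_{ii}\lesssim S^{-1},\qquad\sum_iB_i^3A_{ii}\lesssim S^{4b}. \tag{B.5}
$$

Let $\xi=\tilde\rho-\rho$. Given the data, $\theta_0$, and $W$, the functions $\xi_i$ are independent and centered, with $E\|\xi_i\|_s^2\le CB_i^2/S$. The Sobolev inequality therefore gives, conditionally,

$$
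E\sup_\theta\xi(\theta)^TA\xi(\theta)\le C\sum_jE\|(A^{1/2}\xi)_j\|_s^2=C\sum_iA_{ii}E\|\xi_i\|_s^2.
$$

By (B.5),

$$
\sup_\theta\xi(\theta)^TA\xi(\theta)\lesssim S^{4b-1}. \tag{B.6}
$$

*Step 3: The regressors are nearly orthogonal to $\mathbf 1$.* We claim that

$$
\mathbf 1^TA\mathbf 1=\sup_{v\ne0}\frac{(\mathbf 1^TWv)^2}{|Wv|^2+\mu|v|^2}\lesssim S^{5b}. \tag{B.7}
$$

The equality is the Cauchy–Schwarz inequality. For the bound, put

$$
V=P\{(Gr)(Gr)^T\},\qquad\lambda=S^{4b-1},\qquad V_\lambda=V+\lambda I,\qquad\psi=(Gr)^TV_\lambda^{-1}Gr.
$$

By (B.2) and Lemma 2, $P\psi\le CS^b$. Since $\psi\le CB^2/\lambda$, splitting at $B=S^b$ and using (A.1) gives

$$
P\psi^2\le C\lambda^{-1}S^{2b}P\psi+C\lambda^{-2}S^{-2}\le CS^{1-b}.
$$

The rows of $W_*$ are iid, so

$$
E\big\|V_\lambda^{-1/2}(n^{-1}W_*^TW_*-V)V_\lambda^{-1/2}\big\|_F^2\le n^{-1}P\psi^2\le Cn^{-b}.
$$

With probability tending to one, therefore, $nV_\lambda\le2(W_*^TW_*+n\lambda I)$. The rows are also centered, so $E|V_\lambda^{-1/2}W_*^T\mathbf 1|^2=nP\psi$. Consequently, for all $v$,

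$$
(\mathbf 1^TW_*v)^2\lesssim S^b\,n\,v^TV_\lambda v\lesssim S^{5b}\big(|W_*v|^2+\mu|v|^2\big).
$$

Let $G1$ be the image of the constant function $1$, so that $|G1|^2=M$. By (B.1),

$$
\mathbf 1^TWv=\mathbf 1^TW_*v+q^TW_*v+\Big(\sum_iq_i\Big)(G1)^Tv+\mathbf 1^T\Xi v.
$$

By (B.3) and (B.4), the last three terms are $\lesssim|W_*v|+\mu^{1/2}|v|$ in absolute value. Also $|W_*v|\lesssim|Wv|+\mu^{1/2}|v|$ by (B.4). This proves (B.7).

*Step 4: Bias of the fitted values.* For $u\in\mathbb R^n$, let $h=\sum_iu_i\rho_i$ and $\tilde h=\sum_iu_i(1+q_i)r_i$. Then $\tilde h\in\mathcal E$. By (B.1), $h=\tilde h-\tilde h(\theta_0)$ and $\tilde h=h-h(\theta_*)$, so $\|\tilde h\|_{C^\kappa}\le2\|h\|_{C^\kappa}$. Apply Lemma 1(a) to $\tilde h$ at $\theta$ and at $\theta_0$, and then apply Lemma 2 to $h$. Simultaneously for all $u$ and $\theta$,

$$
|u^T\rho(\theta)|\lesssim\frac{\tau}{n^{1/2}}\Big(S^b|W_0^Tu|+S^{-1}\Big\|\sum_iu_i\rho_i\Big\|_s\Big). \tag{B.8}
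$$

Let $e$ be either $\mathbf 1$ or a unit vector in $\mathbb R^n$. In both cases, (B.3), (B.4), (B.7), and $\sum_i\|\rho_i\|_s^2\lesssim n$ give

$$
e^TAe\lesssim S^{5b},\qquad|\Xi^Te|\lesssim\mu^{1/2},\qquad\Big\|\sum_ie_i\rho_i\Big\|_s\lesssim n^{1/2}.
$$

Take $u=(I-A)e$. Diagonalizing $WW^T$ shows that $|W^Tu|^2\le\mu\,e^TAe$ and $|Ae|^2\le e^TAe$. Hence

$$
|W_0^Tu|\le|W^Tu|+|\Xi^Te|+\|\Xi\|_F|Ae|\lesssim\mu^{1/2}S^{5b/2},\qquad\Big\|\sum_iu_i\rho_i\Big\|_s\lesssim n^{1/2}S^{5b/2}.
$$

By (B.8), $|e^T(I-A)\rho(\theta)|\lesssim S^{7b/2-1/2}\tau$. By (B.6) and the Cauchy–Schwarz inequality, $|e^TA\xi(\theta)|\lesssim S^{9b/2-1/2}$.

The error vector $\Delta=\hat\rho(\theta)-\rho(\theta)$ equals $A\xi(\theta)-(I-A)\rho(\theta)$. Taking $e=\mathbf 1$, and then the supremum over unit vectors, we obtain

$$
|\mathbf 1^T\Delta|+|\Delta|\lesssim S^{5b-1/2}\tau. \tag{B.9}
$$

*Step 5: Taking logarithms.* We suppress the argument $\theta$. By (B.3), $\sum_iB_i^3\rho_i^2\lesssim\tau^2$. With (B.6), this gives $\tilde\rho^TA\tilde\rho\lesssim\tau^2$, and hence

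$$
\hat\rho_i^2\le A_{ii}\,\tilde\rho^TA\tilde\rho\lesssim A_{ii}\tau^2.
$$

Consider $\sum_iB_i^3\Delta_i^2$. By (B.9), the indices with $B_i\le S^b$ contribute $\lesssim S^{13b-1}\tau^2$. For the others, use $\Delta_i^2\le2\rho_i^2+2\hat\rho_i^2$. By (A.1), (B.3), and (B.5), they contribute $\lesssim S^{-1}\tau^2$.

Summing Lemma 4 over $i$ and applying the Cauchy–Schwarz inequality now yields

$$
|\hat\ell(\theta)-\ell(\theta)+\ell(\theta_0)|\lesssim|\mathbf 1^T\Delta|+(\log S)\big(S^{(13b-1)/2}+S^{13b-1}+S^{-1}\big)\tau^2\lesssim S^{7b-1/2}\tau^2.
$$

Finally, $7b\le\eta$, and $\tau^2\lesssim1+D(\theta)$ by Lemma 3. $\square$

### Proof of Theorem 2

An average of $n$ independent centered random functions on $\Theta$, $\Theta^2$, or $\Theta^3$ is uniformly $O_p(n^{-1/2})$ if the second moments of their $\mathcal H^{2d+1}$ norms have a bounded average. This follows by computing the variance in that Hilbert space and applying the Sobolev inequality.

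We apply this fact to the draws, conditionally on the past, and to the data, treating the reference value as an additional argument. For the functions of the data used below, the derivatives of order at most $2d+1$ are bounded by $CB^{2d+3}$, which is square integrable.

Let $\theta^\circ$ be the initial reference value. In the first stage, the uniform error of $\bar R_i$ has conditional second moment at most $CB_i^2/n_0$. By Lemma 4 with $S=n_0$, and the fact just stated, the first-stage criterion divided by $n_0$ is uniformly within $O_p(n_0^{-1/2}\log n_0)$ of $K(\theta^\circ)-K(\theta)$. Thus $K(\theta^{(1)})=O_p(n^{-1/4}\log n)$.

Next define $\rho$ and $q$ as in (B.1), with reference value $\theta^{(j)}$. Uniformly in $t$ and $\theta$,

$$
\Gamma_n(t,\theta)=\Gamma(t,\theta)+O_p(n^{-1/2}),\qquad\Gamma(t,\theta)=P[\rho(t)\{1-\rho(\theta)\}].
$$

Since densities integrate to one, $P\{\rho(t)/(1+q)\}=0$. Therefore

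$$
|\Gamma(t,\theta_*)|=\big|P\{\rho(t)q^2/(1+q)\}\big|\le CK(\theta^{(j)}).
$$

Write $\theta=\theta^{(j+1)}$. By (5), $\sup_t|\Gamma(t,\theta_*)-\Gamma(t,\theta)|\lesssim K(\theta^{(j)})+n^{-1/2}$. Subtracting from this difference its value at $t=\theta_*$ gives the function

$$
h(t)=P\{(1+q)^2r(t)r(\theta)\},\qquad\|h\|_{C^0}\lesssim K(\theta^{(j)})+n^{-1/2}.
$$

By Lemma 1(b), $h\in\mathcal E$ and $\|h\|_{C^{\kappa+1}}\le CK(\theta)^{1/2}$. By Lemma 1(c), $h(\theta)\ge cK(\theta)$. Lemma 1(a) and the interpolation inequality $\|h\|_{C^\kappa}\le\epsilon\|h\|_{C^{\kappa+1}}+C_\epsilon\|h\|_{C^0}$, with $\epsilon$ small, now give

$$
K(\theta)^{1/2}\le C\|h\|_{C^\kappa}\le\tfrac12K(\theta)^{1/2}+C'\|h\|_{C^0}.
$$

Hence $K(\theta^{(j+1)})\lesssim K(\theta^{(j)})^2+n^{-1}$. The three iterations give the rates $n^{-1/2}\log^2n$, $n^{-1}\log^4n$, and $n^{-1}$. $\square$

*Uniformity.* Every stochastic bound above comes from Markov's inequality, with constants controlled by $PB^p$ and Lemma 1. This gives the first uniformity claim in Section 2.4.

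For the second claim, note that Lemma 1(a) was needed only for sums and integrals $h$ of the functions $r(x;\cdot)$. Run the proof of Lemma 1 on $\Theta\times\Theta$. In part (b), use $g(x;\theta)^{1/2}-g(x;\theta')^{1/2}$ and integrate against the dominating measure. In part (a), use $h(\theta)-h(\theta')$. Setting $\theta'=\theta_*$ gives the required inequalities with $\kappa$ and $C$ independent of $\theta_*$.

### Proof of Corollary 1

Put $\hat D=\max_\Theta\ell-\ell(\theta_0)-\hat\ell$. By (6),

$$
(1-\varepsilon_n)(1+D)\le1+\hat D\le(1+\varepsilon_n)(1+D).
$$

With probability tending to one, $\varepsilon_n\le1/2$, and the same inequalities then hold for the minima over each box. By Lemma 3 and compactness, $\min_{\Theta_m}D$ is $O_p(1)$ for a correct candidate and is at least $cn-O_p(1)$ otherwise. The first fact gives the displayed formula in part a. The second shows that both criteria are minimized at correct candidates with probability tending to one, which completes part a.

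For part b, let $\pi$ be the prior and let $Z(t)=\int e^{-tK}d\pi$, the integral being over a correct box or over all of $\Theta$. For a nonnegative analytic function with a zero on a box, the Laplace integral is of exact order $t^{-\lambda}(\log t)^j$ for some $\lambda,j\ge0$ (Watanabe 2009, chap. 7). By (C3), $Z(t)$ has an order of this form, since wrong candidates contribute exponentially small amounts. Lemma 3 therefore gives

$$
\frac{\int e^{-D/2}d\pi}{\int e^{-D}d\pi}\lesssim\frac{Z(cn/2)}{Z(Cn)}=O(1).
$$

When $\varepsilon_n\le1/2$, convexity gives

$$
|e^{D-\hat D}-1|\le e^{\varepsilon_n(1+D)}-1\le2\varepsilon_ne^{(1+D)/2}.
$$

Thus $\int|e^{-\hat D}-e^{-D}|\,d\pi\lesssim\varepsilon_n\int e^{-D}d\pi$, both on $\Theta$ and on each correct box. Both assertions follow. $\square$

### Proof of Theorem 3

The probability of each answer to a request lies in a fixed compact subinterval of $(0,1)$ and is a Lipschitz function of $v(u)$. The same is true of each $y_i$ given $u_i$. Let $c_0\le1/5$ be a small positive constant.

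*Part a.* Compare $v\equiv0$ with $v\equiv\gamma$, where $\gamma=c_0(nS)^{-1/2}$. By the chain rule, the Kullback–Leibler divergence between the two joint distributions of data and answers is at most $C(n+nS)\gamma^2\le2Cc_0^2$. For small $c_0$, their total variation distance is at most $0.1$.

When $v\equiv0$ and $n$ is large, the event $0.1\le n^{1/2}|\bar y|\le10$ has probability greater than $0.9$. On this event the maximum over $\Theta_2$ is attained at $\theta=4\bar y-v$ and has the same value in both problems. The two targets therefore differ by

$$
\Big|\sum_i\log(1+\gamma y_i/4)\Big|\ge\frac{n\gamma|\bar y|}4-\frac{n\gamma^2}{16}\ge\frac{c_0}{80S^{1/2}}.
$$

The two probabilities of an error of at least $c_0/(160S^{1/2})$ thus sum to at least $0.8$, and one of them exceeds $1/3$.

*Part b.* Put $\gamma=c_0S^{-1/2}$. Divide $[0,1]$ into $n^3$ equal cells, and let $v=\pm\gamma$ on each cell, with independent fair signs. With probability at least $1-1/n$, the $u_i$ lie in distinct cells, and we condition on this event. Up to a known constant,

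$$
\ell(0)=\operatorname{artanh}(\gamma/4)\sum_ie_i,\qquad e_i=y_i\operatorname{sign}v(u_i).
$$

Given the data, the $e_i$ are independent with mean $\gamma/4$. Each answer contributes a likelihood factor involving only one cell, so they remain independent given any history of requests and answers.

Their posterior means $m_i$ are martingales. Each answer changes at most one of them, and by at most $C\gamma$. At termination, orthogonality of martingale increments gives

$$
E\sum_im_i^2\le n\gamma^2/16+C^2\gamma^2nS\le n/100
$$

for small $c_0$. With probability at least $0.98$, the posterior variance $\sum_i(1-m_i^2)$ of $\sum_ie_i$ is therefore at least $n/2$. By the Berry–Esseen theorem, every interval of half-length $n^{1/2}/10$ then has posterior probability at most $0.12+O(n^{-1/2})$.

Averaged over $v$, the error is thus at least $\gamma n^{1/2}/40=(c_0/40)(n/S)^{1/2}$ with probability greater than $0.8$ for large $n$. The same holds for at least one fixed $v$. $\square$
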